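\documentclass{article}

\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\RR}{\mathbb R}
\newcommand{\E}{\mathbf{E}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\OPT}{\mathit{OPT}}

\title{A short proof of approximate truthfulness in expectation\\
for matroid-rank-sum auctions with value queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\section{Introduction}

This note gives a short, self-contained proof of a theorem of Dughmi,
Roughgarden, Vondr\'ak and Yan \cite{DRVY11} on combinatorial auctions.
There are $m$ items and $n$ bidders, and bidder $i$ has a private valuation
$v_i:2^{[m]}\to\RR_+$. A mechanism chooses payments and disjoint bundles
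$S_1,\ldots,S_n$. Its aim is to bring the {\em social welfare}
$\sum_i v_i(S_i)$ close to the largest possible value, $\OPT$. In the
{\em value oracle model}, it learns about a reported valuation only by asking
for the value of one set at a time.

For the valuations defined below, Dughmi, Roughgarden and Yan \cite{DRY11}
gave a $(1-1/e)$-approximation that is truthful in expectation (TIE). Their
mechanism needs exact expected values of random bundles, whereas sampling with
value queries only gives estimates. The theorem of \cite{DRVY11} says that
value queries suffice if a bidder may lose a small fraction of his utility by
telling the truth.

\begin{definition}
Let $A_i$ and $p_i$ be the random bundle and payment that a mechanism assigns
to bidder $i$. The mechanism is {\em $(1-\epsilon)$-TIE} if
$$ \E[v^*_i(A_i(v^*_i,v_{-i})) - p_i(v^*_i,v_{-i})] \;\geq\;
 (1-\epsilon)\,\E[v^*_i(A_i(v_i,v_{-i})) - p_i(v_i,v_{-i})] $$
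for all $i$, all true valuations $v^*_i$, all reports $v_i$, and all reports
$v_{-i}$ of the remaining bidders.
\end{definition}

\begin{definition}
A {\em weighted matroid rank sum} is a nonnegative linear combination of rank
functions of matroids on $[m]$.
\end{definition}

Such functions are monotone and submodular, and they vanish on $\emptyset$.
All valuations in this note, true or reported, belong to this class. We prove
the following result, whose first assertion is Theorem~1.4 of \cite{DRVY11}.

\begin{theorem}
\label{thm:main}
Let $0<\epsilon<1$. Combinatorial auctions with weighted-matroid-rank-sum
valuations admit a $(1-\epsilon)$-TIE mechanism that runs in time
$poly(m,n,1/\epsilon)$ in the value oracle model and has expected welfare at
least $(1-1/e-\epsilon)\OPT$ on truthful reports. Moreover, all expected
payments are nonnegative, and so is the expected utility of a truthful bidder.
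\end{theorem}

The difficulty lies with small bidders. When VCG payments are used with an
approximate optimizer, the gain from lying is bounded by a small fraction of
the {\em total} welfare (see, e.g., \cite{KPS05}). This bound may exceed the
entire value of a small bidder. If we simply exclude such a bidder, he may
overbid in order to get back in.

Our remedy is to put into the objective a tiny reserve price, proportional to
the sum of the bids for the set of all items. The exact VCG utility of a small
bidder is then {\em zero}, so exclusion takes nothing from him.

\begin{definition}
Let $P=\{\bx\in\RR_+^{n\times m}: \sum_i x_{ij}\leq 1 \mbox{ for all } j\}$.
Write $\bx_i$ for row $i$ of $\bx$ and $|\cdot|$ for the sum of the
coordinates, so that $|\bx|\leq m$ on $P$. To {\em round} $\bx\in P$ to bundles
$(S_1,\ldots,S_n)$, treat the items independently and give item $j$ to bidder
$i$ with probability $1-e^{-x_{ij}}\leq x_{ij}$, and to nobody with the
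remaining probability. For a profile $v$, put $V_i=v_i([m])$ and
$V=\sum_i V_i$. Given $0<\theta<1$, the {\em net welfare} of $\bx$ is
$$ \Phi_v(\bx)=\E\Big[\sum_i v_i(S_i)\Big]-\theta V|\bx|. $$
\end{definition}

The proof has two steps. Section~\ref{sec:rule} shows that net welfare can be
nearly maximized in expectation.

\begin{theorem}
\label{thm:rule}
Given $0<\theta<1$ and value oracles for a profile $v$ of weighted matroid rank
sums, one can compute in time $poly(m,n,1/\theta)$ a random point $\bx\in P$
with $\E[\Phi_v(\bx)]\geq\max_P\Phi_v-\theta^2V$.
\end{theorem}

Section~\ref{sec:mech} then adds payments and deduces Theorem~\ref{thm:main}.
We count an arithmetic operation, a query or a random draw as one step; finite
precision is discussed at the end.

\paragraph{Earlier work.}
The mechanism of \cite{DRVY11} decides whether a bidder takes part by
estimating his utility and weighing it against an entry fee. That fee also
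buys better odds in a lottery for all the items, and the analysis must control
the random decision through concentration bounds. The refinement by
Elbassioni, Mehlhorn and Ramezani \cite{EMR15}, for packing linear programs,
keeps the utility test and the paid lottery. The reserve price makes both
unnecessary. Participation is decided by one deterministic comparison of bids,
so only expectations matter and no concentration bound is used in either step.
Since we change the objective, our argument does not give the general
black-box reduction of \cite[Theorem~1.6]{DRVY11}.

The other ingredients are borrowed. The rounding scheme, its concavity and
approximation ratio, and the use of sampled VCG payments are from
\cite{DRY11}. Excluding small bidders and occasionally giving away all items
are ideas of \cite{DRVY11}. Prices are shifted by the optimizer's error bound
in \cite{EMR15}, there as a discount. Uniform item prices scaled to the welfare
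appear, for a different purpose, in \cite{DNS06}. Our optimizer is the standard
projected stochastic gradient method \cite{NJLS09}, which was applied to
submodular objectives in \cite{HSK17,KLHK17}. We include proofs of everything
we need from these papers.

\section{An Allocation Rule with a Reserve Price}
\label{sec:rule}

The following rule establishes Theorem~\ref{thm:rule}. For a set function $f$,
write $\Delta_jf(S)=f(S+j)-f(S)$, where $S+j=S\cup\{j\}$.

\paragraph{Gradient Ascent Rule.}
\begin{itemize}
\item If $V=0$, return $0$. Otherwise set $\bx^1=0$, $\gamma=\theta^2/(mn)$
and $T=\lceil m^2n/\theta^4\rceil$.
\item For $t=1,\ldots,T$: round $\bx^t$ to $(S_1,\ldots,S_n)$, put
$g^t_{ij}=\Delta_jv_i(S_i)/V-\theta$, and let $\bx^{t+1}$ be the point of $P$
nearest to $\bx^t+\gamma\bg^t$ in the Euclidean norm.
\item Return one of $\bx^1,\ldots,\bx^T$, chosen uniformly at random.
\end{itemize}

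The running time is polynomial, since $P$ is a product of simplices and
projection onto a simplex can be done by sorting.

\subsection{The analysis}

For $\by\in[0,1]^m$, let $G_f(\by)=\E[f(R)]$, where $R$ contains each item $j$
independently with probability $1-e^{-y_j}$. Thus
$\Phi_v(\bx)=\sum_iG_{v_i}(\bx_i)-\theta V|\bx|$. The next lemma follows
\cite{DRY11}.

\begin{lemma}
\label{lem:G}
Let $f$ be a weighted matroid rank sum. Then
\begin{enumerate}
\item[(a)] $\partial G_f/\partial y_j=G_{\Delta_jf}$, and this holds for
arbitrary set functions as well;
\item[(b)] $G_f$ is concave;
\item[(c)] $G_f(\mathbf{1}_S)\geq(1-1/e)f(S)$ for every $S\subseteq[m]$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Condition on the set $B=R\setminus\{j\}$, whose distribution does not
depend on $y_j$. The conditional mean of $f(R)$ is
$f(B+j)-e^{-y_j}\Delta_jf(B)$. Its derivative is $e^{-y_j}\Delta_jf(B)$, which
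is the conditional mean of $\Delta_jf(R)$.

(b) By linearity we may assume that $f$ is the rank function of a matroid.
Using (a) twice, the Hessian of $G_f$ is the expectation of the matrix with
entries
$$ \Delta_j\Delta_kf(R)=f(R+j+k)-f(R+j)-f(R+k)+f(R). $$
Divide the items outside the span of $R$ into classes, with $j$ and $k$ in the
same class when $R+j$ and $R+k$ have the same span. The entry above is $-1$ if
$j$ and $k$ lie in a common class (possibly $j=k$), and $0$ otherwise. So the
matrix has quadratic form $\bz\mapsto-\sum_C(\sum_{j\in C}z_j)^2\leq 0$, where
$C$ runs over the classes.

(c) Here $R\subseteq S$. Adding the items in order and using submodularity,
\[ \E[f(R)]=\sum_{j\in S}(1-1/e)\,\E[\Delta_jf(R\cap[j-1])]
 \geq(1-1/e)\sum_{j\in S}\Delta_jf(S\cap[j-1])=(1-1/e)f(S). \qedhere \]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rule}]
If $V=0$ then $\Phi_v$ vanishes, so assume $V>0$ and let $\by$ maximize
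$\Phi_v$ on $P$. Projection onto $P$ does not increase the distance to $\by$,
and $|g^t_{ij}|\leq 1$. Hence
$$ \|\bx^{t+1}-\by\|^2\leq\|\bx^t-\by\|^2-2\gamma\,\bg^t\cdot(\by-\bx^t)
 +\gamma^2mn. $$
Lemma~\ref{lem:G}(a) gives $\E[\bg^t\mid\bx^t]=\nabla\Phi_v(\bx^t)/V$, so by
concavity $\E[\bg^t\cdot(\by-\bx^t)]\geq\E[\Phi_v(\by)-\Phi_v(\bx^t)]/V$.
Take expectations in the display and sum over $t$. As
$\|\bx^1-\by\|^2\leq m$, we get
\[ \frac1T\sum_{t=1}^T\E[\Phi_v(\by)-\Phi_v(\bx^t)]
 \leq\Big(\frac{m}{2\gamma T}+\frac{\gamma mn}{2}\Big)V\leq\theta^2V.
 \qedhere \]
\end{proof}

\section{From the Reserve Price to Approximate Truthfulness}
\label{sec:mech}

We turn to Theorem~\ref{thm:main}. Set $\theta=\epsilon^2/(8mn^2)$. For a
reported profile $v$, regard $v_{-i}$ as the profile in which $v_i$ is replaced
by zero. Its total bid is $V_{-i}=V-V_i$, and its net welfare is
$$ \Phi_{-i}(\bx)=\sum_{k\neq i}G_{v_k}(\bx_k)-\theta V_{-i}|\bx|,
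 \qquad \bx\in P. $$

\paragraph{Mechanism.}
With probability $\epsilon/2$, give all items to a uniformly random bidder and
charge nothing. Otherwise run the following {\em auction}.
\begin{enumerate}
\item Apply Theorem~\ref{thm:rule} to $v$, and round the resulting point $\bx$
to $(S_1,\ldots,S_n)$.
\item {\em Admit} bidder $i$ if $V_i>\theta V_{-i}$. The other bidders receive
nothing and pay nothing.
\item For each admitted bidder $i$, apply Theorem~\ref{thm:rule} to $v_{-i}$,
and round the resulting point $\bx'$ to $(S'_1,\ldots,S'_n)$. Give $S_i$ to
bidder $i$ and charge him
$$ p_i=\Big(\sum_{k\neq i}v_k(S'_k)-\theta V_{-i}|\bx'|\Big)
 -\Big(\sum_{k\neq i}v_k(S_k)-\theta V_{-i}|\bx|\Big)+\theta^2V_{-i}. $$
\end{enumerate}
The sums run over all other bidders, admitted or not. Thus $p_i$ is a
one-sample VCG price for net welfare, plus a surcharge that covers the error of
the optimizer.

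Fix a bidder $i$, his true valuation $v^*_i$ and the other reports $v_{-i}$.
Let $V^*_i=v^*_i([m])$, and let $u(v_i)$ be his expected utility in the auction
when he reports $v_i$. Define
$$ \Psi(\bx)=G_{v^*_i}(\bx_i)+\Phi_{-i}(\bx),\qquad H=\max_P\Phi_{-i},\qquad
 U=\max_P\Psi-H\;\geq\;0. $$
None of these depends on his report. We compare $u$ with $U$, which plays the
role of his exact VCG utility. If he is admitted, then
$\E[p_i]=h-\E[\Phi_{-i}(\bx)]$, where $h=\E[\Phi_{-i}(\bx')]+\theta^2V_{-i}$.
By Theorem~\ref{thm:rule} for $v_{-i}$, an admitted bidder therefore has
\begin{equation}
\label{eq:u}
 u(v_i)=\E[\Psi(\bx)]-h,\qquad\mbox{with}\quad H\leq h\leq H+\theta^2V_{-i}.
\end{equation}

\begin{lemma}
\label{lem:upper}
For every report $v_i$, the expected payment is nonnegative and $u(v_i)\leq U$.
\end{lemma}

\begin{proof}
If bidder $i$ is admitted, both claims follow from $h\geq H$. Otherwise his
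payment and his utility are zero.
\end{proof}

\begin{lemma}
\label{lem:lower}
The truthful report satisfies $u(v^*_i)\geq U-4m\theta V^*_i$.
\end{lemma}

\begin{proof}
Suppose first that $V^*_i\leq\theta V_{-i}$, so that $u(v^*_i)=0$. Take any
$\by\in P$. When $\by$ is rounded, the bundle of bidder $i$ is nonempty with
probability at most $|\by_i|$, so
$G_{v^*_i}(\by_i)\leq V^*_i|\by_i|\leq\theta V_{-i}|\by_i|$. If $\bz\in P$ is
obtained from $\by$ by setting row $i$ to zero, then
$$ \Psi(\by)\leq\theta V_{-i}|\by_i|+\Phi_{-i}(\by)=\Phi_{-i}(\bz)\leq H. $$
Hence $U=0=u(v^*_i)$.

Now suppose that $V^*_i>\theta V_{-i}$, so that he is admitted. For
$v=(v^*_i,v_{-i})$ we have $\Phi_v(\by)=\Psi(\by)-\theta V^*_i|\by|$, and
$|\by|\leq m$ on $P$. By Theorem~\ref{thm:rule},
$$ \E[\Psi(\bx)]\geq\E[\Phi_v(\bx)]
 \geq\max_P\Psi-m\theta V^*_i-\theta^2(V^*_i+V_{-i}). $$
Together with \eqref{eq:u} and $\theta V_{-i}<V^*_i$, this gives
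\[ u(v^*_i)\geq U-m\theta V^*_i-\theta^2(V^*_i+2V_{-i})
 \geq U-(m+3)\theta V^*_i\geq U-4m\theta V^*_i. \qedhere \]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The mechanism uses Theorem~\ref{thm:rule} at most $n+1$ times, so its running
time is polynomial. Expected payments are nonnegative by
Lemma~\ref{lem:upper}.

Whatever bidder $i$ reports, the giveaway contributes $L=\epsilon V^*_i/(2n)$
to his expected utility. By Lemma~\ref{lem:upper}, no report earns him more
than $W=L+(1-\epsilon/2)U$ in total. Since
$4m\theta V^*_i\leq\epsilon L\leq\epsilon W$, Lemma~\ref{lem:lower} shows that
the truth earns him at least $(1-\epsilon)W\geq0$. So the mechanism is
$(1-\epsilon)$-TIE.

Finally, let all reports be truthful. Applying Lemma~\ref{lem:G}(c) to the
bundles of an optimal allocation gives
$\max_P\Phi_v\geq(1-1/e)\OPT-m\theta V$. The bundles drawn in step~1 have
expected welfare at least $\E[\Phi_v(\bx)]\geq\max_P\Phi_v-\theta^2V$, and each
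bidder who is not admitted forfeits at most $V_i\leq\theta V$. As
$V\leq n\,\OPT$, the expected welfare of the auction is at least
$$ (1-1/e)\OPT-(m+1+n)\theta V\geq(1-1/e-3mn^2\theta)\OPT
 \geq(1-1/e-\epsilon/2)\OPT. $$
The auction is run with probability $1-\epsilon/2$, so the mechanism has
expected welfare at least $(1-1/e-\epsilon)\OPT$.
\end{proof}

\subsection{Two remarks on implementation}

Both remarks use the bound $|p_i|\leq 2V_{-i}$, which holds on every run and
for every report. In each case it suffices to decrease $\theta$ by a constant
factor to recover Theorem~\ref{thm:main}.

\paragraph{Payments that are never negative.}
As in \cite{DRVY11}, a realized payment can be negative. To prevent this,
charge $\max\{0,\bar p_i\}$, where $\bar p_i$ is the mean of
$\lceil4/\theta^4\rceil$ copies of $p_i$ computed from independent runs. Since
$\E[p_i]\geq0$, the expected payment rises by at most
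$\E|\bar p_i-\E[p_i]|\leq\sqrt{\mathrm{Var}(\bar p_i)}\leq\theta^2V_{-i}$.
Lemma~\ref{lem:upper} remains true, and Lemma~\ref{lem:lower} loses at most a
further $\theta V^*_i$.

\paragraph{Finite precision.}
Suppose that $\epsilon$ and the oracle answers are rationals of polynomial
length, and that only fair coins are available. A projection onto $P$ subtracts
a common amount from each column and truncates at zero, and it divides only by
integers up to $n$. So each iteration adds polynomially many bits to a common
denominator of the iterate. With polynomially many coins, the auction can be
simulated to within total variation distance $\theta^3$. This changes the
expected welfare by at most $\theta^3\OPT$, and the expected payment and
utility of an admitted bidder by at most $4\theta^3V_{-i}$ and
$\theta^3(V^*_i+4V_{-i})$ respectively. Bidders who are not admitted are
unaffected. Now double the surcharge to $2\theta^2V_{-i}$, which preserves
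$|p_i|\leq2V_{-i}$. Then expected payments stay nonnegative,
$u(v_i)\leq U+\theta^3V^*_i$ for every report, and
$u(v^*_i)\geq U-(m+6)\theta V^*_i$. In the giveaway, each bidder's chance of
winning can be any fixed dyadic number in $[\epsilon/(4n),\epsilon/(2n)]$.

\end{document}
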